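\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\lo}{\underline{c}}
\newcommand{\hi}{\overline{c}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{\bf Point estimation at admission cutoffs with nearly optimal strategic rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression discontinuity designs for fields of study compare applicants who report the same preferred and next-best option. When rankings are strategic, existing work bounds the effects for groups defined by true preferences and leaves imperfect compliance open. We give conditions under which these effects can be estimated consistently. The market has a Poisson number of applicants with mean $n$, a fixed number of courses, and any stable mechanism that allows at least two choices. Applicants know the distribution of their competitors, rank only acceptable courses, and forgo at most $\eps\to0$ in expected utility. Under support and density conditions, sampling noise in the cutoffs leads almost all applicants within $O(n^{-1/2})$ of a cutoff to report their true pair. With Lipschitz continuity and restrictions on response types, the Wald estimator in this window is consistent for a weighted average of local average treatment effects between treatment clusters. A suitable window attains the rate $n^{-1/3}+[n\log(e+n^{-1}\eps^{-4})]^{-1/4}+\eps$, and no estimator improves on this rate uniformly, even with two courses. Wider windows and donut designs can be inconsistent.
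\end{abstract}

\section{Introduction}

Many estimates of the returns to fields of study come from admission cutoffs \citep{klm,drs}. The researcher reads a preferred and a next-best option from each ranking and compares applicants with the same pair on both sides of a cutoff. \citet{nos} give conditions under which this fuzzy regression discontinuity design (RDD) identifies a weighted average of local average treatment effects (LATEs) once fields are aggregated into clusters, such as STEM and non-STEM. Rankings need not be truthful, however. In their Portuguese data, applicants can rank only six courses and the courses propose. Both features reward misreporting \citep{hk,roth}. The reported pair may then differ from the true pair, and applicants who predict the cutoff may report differently on its two sides. \citet{blm} derive bounds that allow for both problems in a sharp design. \citet{nos} note that the fuzzy design remains open.

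This paper obtains a consistent point estimator for the fuzzy design when applicants nearly optimize. With a continuum of applicants, cutoffs are known. Someone just above a cutoff never needs her next-best option, and someone just below loses nothing by omitting her preferred one. With $n$ applicants, the cutoff varies by about $n^{-1/2}$ between draws of the applicant pool. Most applicants can ignore this noise, but about $\sqrt n$ of them do not know on which side they will fall. These applicants have a strict reason to rank both options correctly, and two places on the form are enough. Their share vanishes, so the continuum model does not see them. Their number diverges, so they suffice for estimation.

We prove three results for Poisson markets with a fixed number of courses and any mechanism that is stable for the submitted rankings. Applicants have correct beliefs, rank only acceptable courses, and optimize up to a tolerance $\eps$. First, under support and density conditions, we bound the share that misreports its pair at each small distance from the cutoff. The bound holds in every such equilibrium. Second, with continuity of true types and the response type restrictions of \citet{nos}, the usual Wald estimator with bandwidth $n^{-1/2}$ is consistent whenever $\eps\to0$. Its target is the cluster effect for groups defined by true preferences. Third, we find the minimax rate. It is $n^{-1/3}$ under exact optimization, as if preferences were observed, and $(n\log n)^{-1/4}$ if $\eps=n^{-p}$ with $p>1/4$.

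These results bear on the choice of bandwidth. Incentives protect a window with width of order $\sqrt{\log(1/\eps)/n}$. Unless mistakes are exponentially small, conventional bandwidths are wider, and we construct markets in which they lead to inconsistency. Dropping the observations nearest to the cutoff is a common response to suspected manipulation. In these markets it removes the only observations that reveal the sign of the effect.

The closest work is \citet{blm}, who assume that each applicant in a continuum obtains her best feasible option. The usual foundation for that assumption is that it holds approximately when applicants in a large finite market optimize or nearly optimize \citep{fgh,ach}. We work with this foundation directly and show that it has a stronger implication at the cutoff. The two sets of assumptions are not nested, since we restrict beliefs and the mechanism. \citet{bhlmr} obtain identifying power in a different way, from Roy restrictions that link preferences to outcomes. We leave that link unrestricted.

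Several of our ideas have precedents. \citet{chh} use the uncertainty created by admission lotteries to decide which parts of a ranking are credible. We apply the same principle to uncertainty that disappears in the limit. \citet{lee} shows that imprecise control supports continuity in an RDD, and \citet{chen} remarks that a discontinuity in reports requires accurate forecasts of the cutoff. Continuity of reports does not make them true, however. The effects in \citet{chen} and \citet{aanp} condition on reported rankings. Finally, \citet{kp} and \citet{ab} show that gains from manipulation are small in large markets. Away from the cutoff the gain from truth telling is small too, so we need a bound on one relative to the other.

Section~\ref{sec:model} describes the market. Section~\ref{sec:truth} studies reporting near a cutoff, and Section~\ref{sec:rdd} applies the result to treatment clusters. Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:conc} discusses the scope of the results. All proofs are in the appendix.

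\section{Admissions with strategic rankings}\label{sec:model}

There are courses $q=1,\dots,J$ with quotas $N_q$, and an outside option $0$. The applicant pool $\eta$ has a Poisson number of members with mean $n$, whose types are independent draws from $F$. A type consists of
\begin{itemize}
\item scores $s_q\in[0,1]$ and a submitted ranking $R$ of some of the courses;
\item utilities $u_q\le1$ of receiving each offer, with $u_0=0$;
\item a potential enrollment $D(z)\in\{0,\dots,J\}$ for each offer $z$, and a potential outcome $Y(d)\in[0,1]$ for each enrollment $d$.
\end{itemize}
Course $q$ is \emph{acceptable} if $u_q>0$. Since $R$ is part of the type, $F$ describes both the population and its possibly mixed strategy. It may change with $n$.

At cutoffs $c\in[0,\infty)^J$, an applicant \emph{demands} the first course in $R$ with $s_q\ge c_q$, or $0$ if there is none. The vector $c$ \emph{clears} the market if at most $N_q$ applicants demand each course $q$, with equality when $c_q>0$. The matchings that are stable for the submitted rankings are those that give everyone her demand at a clearing vector \citep{al}. The mechanism is any measurable rule that uses scores and rankings to select a clearing vector $\hat c$. This includes deferred acceptance with either side proposing. The offer $Z$ is the demand at $\hat c$. The researcher observes $\hat c$ and each applicant's scores, ranking, offer, enrollment $D=D(Z)$ and outcome $Y=Y(D)$.

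In a Poisson market, the competitors of a given applicant have the same law as $\eta$ \citep{myerson}. Let $Z(R')$ be her offer when she joins $\eta$ with ranking $R'$.

\begin{assumption}[Nearly optimal rankings]\label{a:opt}
For almost every type, $R$ contains only acceptable courses and
\[
\EE[u_{Z(R)}]\ge \EE[u_{Z(R')}]-\eps
\]
for every ranking $R'$ of at most two acceptable courses. Expectations are over $\eta$.
\end{assumption}

Suppose that the form has at least two places and that only acceptable courses are ranked. Then every Bayes--Nash equilibrium satisfies the assumption with $\eps=0$. A positive $\eps$ allows a cost of up to $\eps/2$ per ranked course. It also allows arbitrary omissions and reorderings with small stakes, in the spirit of \citet{ach}.

Let $c_q^*$ be the smallest median of $\hat c_q$, and let $\mathcal J$ be the set of courses whose cutoffs the researcher uses. For $j\in\mathcal J$, an applicant's other feasible options are
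\[
B_j=\{0\}\cup\{q\ne j:s_q\ge c_q^*\}.
\]
Her \emph{true pair} $(r_1^*,r_2^*)$ at $j$ consists of her best option in $B_j\cup\{j\}$ and her best option in $B_j$, with ties resolved by the lowest index. Her \emph{reported pair} $(r_1,r_2)$ consists of the first option of $R$ in each of these sets, or $0$ if there is none. She \emph{misreports at $j$} if the pairs differ.

Her \emph{margin} $g_j$ is the smallest of the distances $|s_q-c_q^*|$ for $q\ne j$ and the differences $|u_q-u_l|$ between distinct options that are acceptable or $0$. A small margin means that she is near a second cutoff or nearly indifferent. For a bounded function $\phi$ of the type, write $f_j[\phi]$ for the density of the measure $A\mapsto\EE_F[\phi\,\mathbf 1\{s_j\in A\}]$. Fix constants $0<\kappa<1\le K$.

\begin{assumption}[Support and densities]\label{a:reg}\
\begin{enumerate}
\item For every $q$, $N_q\ge\kappa n$ and $s_q$ has a density bounded by $K$.
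\item For every $q$, $f_q[\mathbf 1\{u_q\ge\kappa,\ u_l\le0\text{ for all }l\ne q\}]\ge\kappa$ on $[0,1]$.
\item For $j\in\mathcal J$, $c_j^*\in[\kappa,1-\kappa]$ and $f_j[\mathbf 1\{g_j\le y\}](t)\le Ky$ for all $y>0$ and $|t-c_j^*|\le\kappa$.
\end{enumerate}
\end{assumption}

Part (b) is a form of full support: at every score, some applicants want course $q$ or nothing. The bound in (c) holds for some $K$ if the other scores and the utility differences have bounded densities given $s_j$. It also allows two courses to share a score if their median cutoffs are at least $2\kappa$ apart.

Throughout, $C$ and $y_0$ denote positive constants that depend only on $J$, $\kappa$ and $K$. Their values may change between statements. Limits are taken along any sequence of markets with $n\to\infty$ and the same $J$, $\kappa$ and $K$.

\section{Reporting near the cutoff}\label{sec:truth}

This section first bounds the cost of misreporting in terms of four probabilities. It then derives these probabilities from the assumptions.

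\subsection{The cost of misreporting}

An applicant's ranking can move the cutoffs. To bound her influence, let $\lo$ clear the pool $\eta$ with quotas $N_q+1$, and let $\hi$ clear it with quotas $N_q-2$. Any measurable selection will do. For an applicant with scores $s$, define the events
\begin{align*}
\mathrm{In}&=\{\hi_j\le s_j\},\qquad
\mathrm{Out}=\{\lo_j>s_j\},\qquad
\mathrm{Pivotal}=\{\lo_j\le s_j<\hi_j\},\\
\mathrm{Surprise}&=\{\lo_q\le s_q<c_q^*\text{ or }c_q^*\le s_q<\hi_q\text{ for some }q\ne j\}.
\end{align*}

\begin{lemma}[Cost of misreporting]\label{l:cost}\ \\
Let all quotas be at least three and scores be continuously distributed.
\begin{enumerate}
\item The mechanism's cutoffs lie between $\lo$ and $\hi$, both in $\eta$ and in $\eta$ with one more applicant who submits any ranking.
\item Under Assumption~\ref{a:opt}, almost every type that misreports at $j$ satisfies
\begin{equation}\label{e:cost}
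g_j\min\{\PP(\mathrm{In}),\PP(\mathrm{Out})\}\le\eps+\PP(\mathrm{Pivotal})+2\PP(\mathrm{Surprise}).
\end{equation}
\end{enumerate}
\end{lemma}

Appendix~\ref{p:cost} gives the proof. It compares the submitted ranking with the ranking that contains only the true pair, as in Table~\ref{t:gain}.

\begin{table}[ht]
\centering
\caption{Offers when no other cutoff is a surprise}\label{t:gain}
\begin{tabular}{llll}
\toprule\toprule
Event & Submitted ranking & True pair only & Gain from switching\\
\midrule
In & $r_1$ & $r_1^*$ & $u_{r_1^*}-u_{r_1}\ge0$\\
Out & $r_2$ & $r_2^*$ & $u_{r_2^*}-u_{r_2}\ge0$\\
Pivotal & $r_1$ or $r_2$ & $r_1^*$ or $r_2^*$ & at least $-1$\\
\bottomrule\bottomrule
\end{tabular}
\end{table}

\subsection{Cutoffs in equilibrium}

Rankings may change abruptly with the score, on the same scale as the noise in the cutoffs. Demand is therefore not smooth, and we cannot rely on a normal approximation for $\hat c$. The following bounds hold regardless.

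\begin{proposition}[Equilibrium cutoffs]\label{pr:cut}\ \\
Under Assumptions~\ref{a:opt} and \ref{a:reg}, if $n\ge C$ and $\eps\le1/C$, then:
\begin{enumerate}
\item For all $q$ and $s$, and $n^{-1/2}\le y\le y_0$,
\[
\PP(\lo_q\le s<\hi_q)\le Cy\min\{\PP(\hi_q\le s),\PP(\lo_q>s)\}+Ce^{-ny^2/C}.
\]
\item For all $q$ and $0\le y\le1$,
\[
\PP(\lo_q\le c_q^*-y)+\PP(\hi_q>c_q^*+y)\le C\eps+Ce^{-ny^2/C}.
\]
\item For $j\in\mathcal J$ and $0\le y\le y_0$,
\[
\min\{\PP(\hi_j\le c_j^*-y),\ \PP(\lo_j>c_j^*+y)\}\ge e^{-Cny^2}/C.
\]
\end{enumerate}
\end{proposition}

Appendix~\ref{p:cut} gives the proof. Part (a) says that being pivotal is much less likely than both admission and rejection, even when one of these is rare. This handles mechanisms that are not strategy proof. Part (b) says that cutoffs are predictable, so few applicants are unsure about two courses. This handles short forms. Part (c) says that no equilibrium removes the noise of order $n^{-1/2}$. Inserting these bounds into \eqref{e:cost} gives our first main result, proved in Appendix~\ref{p:truth}.

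\begin{theorem}[Truthful reporting near the cutoff]\label{th:truth}\ \\
Let Assumptions~\ref{a:opt} and \ref{a:reg} hold, with $n\ge C$ and $\eps\le1/C$. For $j\in\mathcal J$ and almost every score $t$ at distance $y=|t-c_j^*|\le y_0$,
\[
f_j[\mathbf 1\{\text{misreports at }j\}](t)\le C\left(y+\sqrt{\frac{\log n}{n}}+\eps\,e^{Cny^2}\right).
\]
\end{theorem}

With exact optimization, misreporting vanishes in every shrinking window around the cutoff. With $\eps\to0$ at any speed, it vanishes in every window of width $O(n^{-1/2})$. The theorem covers both ways of entering the wrong comparison group: reporting a false next-best option, and omitting a course that is truly preferred. It makes no claim about the rest of the ranking.

\section{Fuzzy RDD with strategic rankings}\label{sec:rdd}

\subsection{The treatment cluster effect}

Let $S_a$ and $S_b$ be disjoint clusters of options, with $\mathcal J\subseteq S_a$. Let $G_{jklm}$ indicate that an applicant has true pair $(j,k)$ at $j$ and enrollments $D(j)=l$ and $D(k)=m$.

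\begin{assumption}[Response types]\label{a:resp}
For $j\in\mathcal J$ and $k\in S_b$, either $D(j)=D(k)$, or $D(j)\in S_a$ and $D(k)\in S_b$.
\end{assumption}

These are the response types permitted by the monotonicity, irrelevance and control group assumptions of \citet{nos}. Clusters with one course give the usual comparison between two treatments.

\begin{assumption}[Continuity and relevance]\label{a:cont}
For $j\in\mathcal J$, $k\in S_b$ and all $l,m$, the densities $f_j[G_{jklm}]$, $f_j[G_{jklm}Y(l)]$ and $f_j[G_{jklm}Y(m)]$ are $K$-Lipschitz within $\kappa$ of $c_j^*$. Moreover,
\[
\pi=\sum_{j\in\mathcal J}\sum_{k\in S_b}\sum_{l\in S_a}\sum_{m\in S_b}f_j[G_{jklm}](c_j^*)\ge\kappa .
\]
\end{assumption}

Continuity is imposed on true types only. Submitted rankings may be discontinuous in the score and may depend on potential outcomes. The parameter of interest is
\begin{equation}\label{e:beta}
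\beta=\sum_{j\in\mathcal J}\sum_{k\in S_b}\sum_{l\in S_a}\sum_{m\in S_b}\lambda_{jklm}\Delta_{jklm},
\end{equation}
where
\[
\Delta_{jklm}=\EE[Y(l)-Y(m)\mid G_{jklm}=1,\ s_j=c_j^*],\qquad
\lambda_{jklm}=f_j[G_{jklm}](c_j^*)/\pi .
\]
The weights are nonnegative and sum to one. This is the counterpart of the estimand in Theorem 3 of \citet{nos}, with true pairs of courses in place of reported pairs of fields.

\subsection{Estimation}

For each $j\in\mathcal J$, compute reported pairs using the observed cutoffs $\hat c$ in place of $c^*$. Keep the applicants whose pair is $(j,k)$ for some $k\in S_b$. The upper sample contains those with $s_j\in[\hat c_j,\hat c_j+h)$, and the lower sample those with $s_j\in[\hat c_j-h,\hat c_j)$. Stack the samples over $j$. Let $\bar Y^\pm$ be the mean outcomes in the upper and lower samples, and $\bar D^\pm$ the shares enrolled in $S_a$. The estimator is
\[
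\hat\beta_h=\frac{\bar Y^+-\bar Y^-}{\bar D^+-\bar D^-},
\]
truncated to $[-1,1]$ and set to zero if undefined.

As a benchmark, let $\tilde\beta_h$ be the infeasible version that uses true pairs and the fixed cutoffs $c^*$. It evaluates enrollments and outcomes at the offer $r_1^*$ in the upper sample and $r_2^*$ in the lower sample. Finally, define
\begin{equation}\label{e:rate}
\ell=\log\Big(e+\frac1{n\eps^4}\Big),\qquad \rho(n,\eps)=n^{-1/3}+(n\ell)^{-1/4}+\eps,
\end{equation}
with $\ell=\infty$ if $\eps=0$.

\begin{theorem}[Point estimation]\label{th:est}\ \\
Let Assumptions~\ref{a:opt}--\ref{a:cont} hold with $\eps\to0$, and let $n^{-1/2}\le h\to0$. There is a constant $C_*$, depending only on $J$, $\kappa$ and $K$, such that:
\begin{enumerate}
\item $\hat\beta_h-\beta=O_p\big(h+(nh)^{-1/2}+\eps e^{C_*nh^2}\big)$. In particular, $h=n^{-1/2}$ gives error $O_p(n^{-1/4}+\eps)$.
\item If $h^2=\min\{n^{-2/3},\,(1+\ell/(8C_*))/n\}$, then $\hat\beta_h-\beta=O_p(\rho(n,\eps))$.
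\item If $nh^2\to\infty$, $nh^3\to0$ and $\sqrt{nh}\,\eps e^{C_*nh^2}\to0$, then $\sqrt{nh}\,(\hat\beta_h-\tilde\beta_h)\to0$ in probability.
\end{enumerate}
\end{theorem}

Appendix~\ref{p:est} gives the proof. The bandwidth $n^{-1/2}$ requires no knowledge of $\eps$, the utilities or the equilibrium. The bandwidth in (b) does depend on $\eps$. The benchmark in (c) is an ordinary RDD estimator with independent observations and fixed cutoffs, and any normal limit for it at rate $\sqrt{nh}$ carries over to $\hat\beta_h$. The conditions in (c) hold, for instance, if $\eps\le n^{-1/3}$ and $h=\sqrt{\log\log n/n}$.

Consistency does not require exactly correct beliefs.

\begin{corollary}[Imperfect beliefs]\label{c:beliefs}\ \\
Suppose that each applicant computes the expectations in Assumption~\ref{a:opt} under her own law for $\eta$. Let its density $\xi$ with respect to the true law satisfy $\EE[\xi^2]\le K$ and $\EE[1/\xi]\le K$. If Assumptions~\ref{a:reg}--\ref{a:cont} hold, $\eps\to0$ and $h=n^{-1/2}$, then $\hat\beta_h-\beta\to0$ in probability.
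\end{corollary}

Appendix~\ref{p:beliefs} gives the proof. The condition allows applicants to misjudge the size of the market by amounts of order $\sqrt n$, in directions that depend on their potential outcomes.

\section{Lower bounds}\label{sec:lower}

A window of width $n^{-1/2}$ discards most of the data. The next result shows that this loss cannot be avoided under our assumptions.

\begin{theorem}[Optimal rate and failure of wide windows]\label{th:lower}\ \\
Let $J=2$, $\mathcal J=S_a=\{1\}$, $S_b=\{2\}$, $\kappa\le1/8$ and $K\ge4$. Fix any mechanism of Section~\ref{sec:model}.
\begin{enumerate}
\item For $n\ge C$, $0\le\eps\le1/4$ and every estimator $\hat\beta$, there is a market satisfying Assumptions~\ref{a:opt}--\ref{a:cont} in which
\[
\PP\big(|\hat\beta-\beta|\ge\rho(n,\eps)/C\big)\ge1/4 .
\]
\item Let $0<\eps\to0$, $h\to0$ and $nh^2/\log(1/\eps)\to\infty$. There are two sequences of such markets, with $\beta=1/8$ and $\beta=-1/8$, in both of which $\hat\beta_h\to0$ in probability. No estimator that ignores the outcomes within $h$ of $\hat c_1$ is consistent in both.
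\end{enumerate}
\end{theorem}

Appendix~\ref{p:lower} gives the proof. The only misreport in these markets is that some applicants leave out their second choice when little is at stake. They then look like applicants who have no second choice. Compliance is perfect. For the last two terms of \eqref{e:rate}, mean potential outcomes are constant in the score, so stronger smoothness assumptions would not remove these terms.

Theorems~\ref{th:est}(a) and \ref{th:lower}(b) locate the largest safe bandwidth up to its order. When $0<\eps\to0$, a shrinking bandwidth $h\ge n^{-1/2}$ gives consistency if $nh^2\le\log(1/\eps)/(2C_*)$. It can fail if $nh^2$ is of larger order than $\log(1/\eps)$.

The two sequences in (b) also show why the continuum model leads to bounds. In both, the share of applicants who obtain their best feasible option tends to one. The distribution of an applicant's observed data has the same limit in both, although the effects have opposite signs. Hence $\beta$ is not identified from that limit, and yet it is consistently estimable from a single finite market.

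\section{Conclusion}\label{sec:conc}

Under near optimality and our regularity conditions, almost all applicants close to a cutoff report their true preferred and next-best options. A fuzzy RDD confined to them recovers the treatment cluster effect for groups defined by true preferences. Neither a short form nor a course-proposing algorithm prevents this. The cost of small mistakes is a narrower bandwidth and a slower rate, which we determine up to constants.

The results have limits. The number of courses is fixed and quotas grow, so we give no guarantee for many small courses. Applicants must be able to predict cutoffs in the limit without observing the realized pool. The theory therefore does not cover systems that reveal the realized cutoffs before rankings are final, or persistent uncertainty about many cutoffs at once. It also does not validate specifications that use the whole range of scores. Where its assumptions are doubtful, bounds remain the appropriate tool.

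\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{l:cost}}\label{p:cost}

We start with the standard substitutes property of cutoff demand. For a finite measure $\nu$ on types, let $Q_q^\nu(c)$ be the mass that demands $q$ at $c$. For two vectors $c,c'$, put $T=\{q:c_q>c_q'\}$. Then
\begin{equation}\label{e:sub}
\sum_{q\in T}\big[Q_q^\nu(c')-Q_q^\nu(c)\big]\ge\sum_{q\in T}\nu\big(R=(q),\ c_q'\le s_q<c_q\big)\ge0 .
\end{equation}
To see this, take an applicant who demands $q\in T$ at $c$. At $c'$, course $q$ is still feasible and no course outside $T$ has become feasible. She therefore still demands a course in $T$. The applicants in the middle expression demand $0$ at $c$ and a course in $T$ at $c'$.

Since $c_q>0$ for $q\in T$, \eqref{e:sub} implies
\begin{equation}\label{e:comp}
Q_q^\nu(c)>Q_q^\nu(c')\text{ for all $q$ with }c_q>0\quad\Longrightarrow\quad c\le c'.
\end{equation}

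\emph{Part (a).} Let $c$ be the mechanism's cutoffs, with or without the extra applicant. The demand from $\eta$ satisfies $Q^\eta_q(c)\le N_q$, and $Q^\eta_q(c)\ge N_q-1$ if $c_q>0$. Also $Q_q^\eta(\lo)=N_q+1$ if $\lo_q>0$, and $Q_q^\eta(\hi)\le N_q-2$. Two applications of \eqref{e:comp} give $\lo\le c\le\hi$.

\emph{Part (b).} Let $R'$ be $(r_1^*,r_2^*)$ with zeros and repetitions removed. It has at most two courses, all acceptable. By (a), outside Surprise the applicant's feasible options other than $j$ are exactly $B_j$, whichever ranking she submits. Course $j$ is feasible on In and infeasible on Out. This gives Table~\ref{t:gain}. All utilities that she can obtain with $R$ or $R'$ lie in $[0,1]$, so
\[
\eps\ge\PP(\mathrm{In})(u_{r_1^*}-u_{r_1})+\PP(\mathrm{Out})(u_{r_2^*}-u_{r_2})-\PP(\mathrm{Pivotal})-2\PP(\mathrm{Surprise}).
\]
Both utility differences are nonnegative. If she misreports, one of them is at least $g_j$. \qed

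\subsection{Proof of Proposition~\ref{pr:cut}}\label{p:cut}

\emph{Preliminaries.} Write $Q=Q^F$ and $U=\max_q\sup_c|Q^\eta_q(c)/n-Q_q(c)|$. For each of the finitely many rankings, the scores that lead to demand $q$ form a box. These sets of types therefore form a Vapnik--Chervonenkis class with index bounded in terms of $J$. For such a class, the largest error of the empirical frequencies from $k$ independent draws exceeds $y$ with probability at most $Ce^{-ky^2}$, under any distribution \citep[Theorem 2.14.9]{vw}. Conditioning on the size of $\eta$ and using the Poisson tail bound gives
\begin{equation}\label{e:vc}
\PP(U>y)\le Ce^{-ny^2/C},\qquad 0\le y\le1 .
\end{equation}

Call $c$ \emph{$\delta$-clearing} if $Q_q(c)\le N_q/n+\delta$ for all $q$, and $Q_q(c)\ge N_q/n-\delta$ whenever $c_q>0$. Each of $\lo$, $\hat c$ and $\hi$ is $(U+2/n)$-clearing. By \eqref{e:vc}, $\hat c$ is $(C/\sqrt n)$-clearing with probability above $1/2$. Since $c_q^*$ is a median, there exists for each $q$ a nonrandom $(C/\sqrt n)$-clearing vector with $q$th coordinate at most $c_q^*$. There also exists one with $q$th coordinate at least $c_q^*$. We call these the \emph{reference vectors}.

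Assumption~\ref{a:opt} enters only through the following implication:
\begin{equation}\label{e:single}
\PP(\hi_q\le s)>\eps/\kappa\quad\Longrightarrow\quad f_q[\mathbf 1\{R=(q)\}]\ge\kappa\text{ on }[s,1].
\end{equation}
Indeed, a type in Assumption~\ref{a:reg}(b) submits either $(q)$ or the empty ranking. If $s_q\ge s$, Lemma~\ref{l:cost}(a) shows that the first is better by more than $\eps$.

\emph{Part (a).} The idea is that a few extra applicants act like a cut in the quotas but barely change the law of the pool. Put $\gamma=\kappa/(2K)$. Let $H$ be the event that, for every $q$, fewer than $N_q-4J$ members of $\eta$ have $s_q\ge1-\gamma$. Each count is Poisson with mean at most $\kappa n/2$, so $\PP(H^c)\le Ce^{-n/C}$. On $H$ we have $\hi_q<1-\gamma$ for all $q$.

Let $W_q=\{R=(q),\ s_q\ge1-\gamma\}$. These sets are disjoint, and \eqref{e:single} gives $\mu_q:=nF(W_q)\ge\kappa\gamma n$. Form $\eta'$ by adding to $\eta$ four independent draws from $F(\cdot\mid W_q)$ for each $q$. On $H$, fewer than $N_q$ members of $\eta'$ have $s_q\ge1-\gamma$. Hence $\lo_q(\eta')<1-\gamma$, and all added applicants demand their course. The demand from $\eta$ at $\lo(\eta')$ is then at most $N_q-3$. By \eqref{e:comp},
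\begin{equation}\label{e:couple}
\hi(\eta)\le\lo(\eta')\quad\text{on }H.
\end{equation}

Let $V_q$ count the members of a pool in $W_q$. The law of $\eta'$ has density
\[
\prod_q V_q(V_q-1)(V_q-2)(V_q-3)/\mu_q^4
\]
with respect to the law of $\eta$. For $n^{-1/2}\le y\le1$, this density is within $Cy$ of one when $\max_q|V_q-\mu_q|\le yn$. The complementary event has probability at most $Ce^{-ny^2/C}$ under both laws. Thus, for every event $E$,
\begin{equation}\label{e:shift}
|\PP(\eta'\in E)-\PP(\eta\in E)|\le Cy\,\PP(\eta\in E)+Ce^{-ny^2/C}.
\end{equation}

Take $E=\{\lo_q>s\}$ and write $x=\PP(\lo_q\le s<\hi_q)$. By \eqref{e:couple},
\[
x=\PP(\hi_q>s)-\PP(\lo_q>s)\le\PP(\eta'\in E)-\PP(\eta\in E)+\PP(H^c).
\]
Applying \eqref{e:shift} to $E$ and to its complement gives
\[
x\le Cy\min\{\PP(\lo_q>s),\ \PP(\hi_q\le s)+x\}+Ce^{-ny^2/C}.
\]
Choose $y_0$ with $Cy_0\le1/2$ and rearrange.

\emph{Part (b).} Part (a) with $y=y_0$ yields
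\begin{equation}\label{e:double}
\PP(\lo_q\le s)\le C\,\PP(\hi_q\le s)+Ce^{-n/C}.
\end{equation}
At $s=c_q^*$ the left side is at least $1/2$. For large $n$ and small $\eps$, \eqref{e:single} therefore applies at $s=c_q^*$.

Let $y>0$ and suppose that $\hi_q>c_q^*+y$. Note that $\hi_q\le1$. Apply \eqref{e:sub} with $\nu=F$, $c=\hi$, and a reference vector $c'$ with $c_q'\le c_q^*$. The middle expression is at least $\kappa y$. Both vectors are approximately clearing, so
\begin{equation}\label{e:gap}
\kappa y\le J\big(U+C/\sqrt n\big).
\end{equation}
By \eqref{e:vc}, this event has probability at most $Ce^{-ny^2/C}$.

For the lower tail, put $s=c_q^*-y$. If $\PP(\hi_q\le s)\le\eps/\kappa$, the bound follows from \eqref{e:double}. Otherwise \eqref{e:single} applies at $s$. On $\{\lo_q\le s\}$, use \eqref{e:sub} with $c'=\lo$ and a reference vector $c$ with $c_q\ge c_q^*$. This gives \eqref{e:gap} again.

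\emph{Part (c).} Put $y'=y+n^{-1/2}$ and $\delta=Ay'$ for a large constant $A$ chosen below. After choosing $A$, reduce $y_0$ and take $n$ large so that $y\le\kappa$ and $\delta\le1/2$. Let $\PP_\pm$ be the law of a pool with mean size $n(1\pm\delta)$ and the same $F$, including the same rankings. By \eqref{e:vc} for these sizes, with $\PP_\pm$-probability at least $1/2$,
\begin{equation}\label{e:tilt}
\max_q\sup_c|Q^\eta_q(c)/n-(1\pm\delta)Q_q(c)|\le C/\sqrt n .
\end{equation}
Here $C$ does not depend on $A$. Note also that moving one cutoff by at most $y'$ changes each $Q_q$ by at most $Ky'$.

Under $\PP_-$, \eqref{e:tilt} gives $Q_q(\hi)\ge N_q/n+\kappa\delta-C/\sqrt n$ whenever $\hi_q>0$. Take a reference vector with $j$th coordinate at most $c_j^*$, and lower that coordinate by $y$, stopping at zero. The resulting $c'$ has $Q_q(c')\le N_q/n+Cy'$ for all $q$. For large $A$, \eqref{e:comp} gives $\hi\le c'$. Hence $\hi_j\le c_j^*-y$.

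Under $\PP_+$, \eqref{e:tilt} gives $Q_q(\lo)\le N_q/n-\kappa\delta/2+C/\sqrt n$ for all $q$. Take a reference vector with $j$th coordinate at least $c_j^*>0$, and raise that coordinate by $y'$. The resulting $c$ has $Q_q(c)\ge N_q/n-Cy'$ whenever $c_q>0$. For large $A$, \eqref{e:comp} gives $c\le\lo$. Hence $\lo_j>c_j^*+y$.

Each of the two events in (c) thus has probability at least $1/2$ under one of the laws $\PP_\pm$. The density $d\PP_\pm/d\PP$ has second moment $e^{n\delta^2}$. By the Cauchy--Schwarz inequality, each event has $\PP$-probability at least $e^{-n\delta^2}/4\ge e^{-Cny^2}/C$. \qed

\subsection{Proof of Theorem~\ref{th:truth}}\label{p:truth}

Let $C_0\ge1$ be the constant in Proposition~\ref{pr:cut}. Take a type with $|s_j-c_j^*|=y$ that misreports at $j$, and put $p=\min\{\PP(\mathrm{In}),\PP(\mathrm{Out})\}$. Part (c) of the proposition gives $p\ge e^{-C_0ny^2}/C_0$. Set
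\[
z=(C_0+1)\big(y+\sqrt{\log n/n}\big).
\]
For small $y$ and large $n$, $z$ lies in the range allowed in parts (a) and (b). Moreover,
\[
e^{-nz^2/C_0}\le e^{-C_0ny^2}/n\le C_0\,p/n .
\]
Part (a), applied at $z$, gives $\PP(\mathrm{Pivotal})\le Czp$.

If $g_j>z$, all other scores are more than $z$ from their median cutoffs. Part (b) then gives $\PP(\mathrm{Surprise})\le C\eps+Cp/n$. By \eqref{e:cost}, $g_jp\le C\eps+Czp$. Whether or not $g_j>z$, we conclude that
\[
g_j\le C\big(z+\eps e^{C_0ny^2}\big).
\]
Assumption~\ref{a:reg}(c) bounds the density of these types as claimed. \qed

\subsection{Proof of Theorem~\ref{th:est}}\label{p:est}

Let $C_*$ be twice the constant in Theorem~\ref{th:truth}, and put
\[
b_n=h+\sqrt{\log n/n}+\eps e^{C_*nh^2}.
\]
Fix $M\ge1$ and let $\Omega=\{\max_q|\hat c_q-c_q^*|\le M/\sqrt n\}$. By Lemma~\ref{l:cost}(a) and Proposition~\ref{pr:cut}(b), $\PP(\Omega^c)\le C\eps+Ce^{-M^2/C}$. Since $\eps\to0$ and $M$ is arbitrary, it suffices to prove the bounds on $\Omega$, with constants that may depend on $M$.

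\emph{Replacing reported pairs by true pairs.} For $V\in\{1,\mathbf 1\{D\in S_a\},Y\}$, write $V(z)$ for its value under offer $z$. Let $T_j$ indicate that the true pair at $j$ is $(j,k)$ for some $k\in S_b$. Summing over applicants, define
\begin{align*}
X_{jV}^+(t)&=\sum T_j\,V(j)\,\mathbf 1\{t\le s_j<t+h\},\\
X_{jV}^-(t)&=\sum T_j\,V(r_2^*)\,\mathbf 1\{t-h\le s_j<t\}.
\end{align*}
Let $\hat X_{jV}^\pm$ be the observed sums of $V$ in the upper and lower samples for $j$.

Call an applicant \emph{exceptional} if $|s_j-c_j^*|\le h+M/\sqrt n$ and she either misreports at $j$ or has $g_j\le M/\sqrt n$. By Theorem~\ref{th:truth}, Assumption~\ref{a:reg}(c), and $n(h+M/\sqrt n)^2\le2nh^2+2M^2$, their expected number is $O(nhb_n)$.

On $\Omega$, any other applicant within $h$ of $\hat c_j$ has the same feasible options other than $j$ at $\hat c$ as at $c^*$. Her reported pair at $\hat c$ is therefore her true pair. She is offered $r_1^*$ if $s_j\ge\hat c_j$ and $r_2^*$ otherwise. Hence
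\begin{equation}\label{e:step1}
\hat X_{jV}^\pm=X_{jV}^\pm(\hat c_j)+O_p(nhb_n).
\end{equation}

\emph{Replacing the random cutoff by its median.} For $|t-c_j^*|\le M/\sqrt n$, the variable $X_{jV}^\pm(t)-X_{jV}^\pm(c_j^*)$ is the difference of two Poisson sums. Each runs over an interval with one fixed endpoint and length at most $M/\sqrt n$. As a process in $t$, each has independent increments and variance at most $KM\sqrt n$. Doob's maximal inequality bounds the centered difference by $O_p(n^{1/4})$, uniformly in $t$. By Assumption~\ref{a:cont}, its mean is $O(nh/\sqrt n)=O(nh^2)$. With \eqref{e:step1},
\begin{equation}\label{e:step2}
\frac{\hat X_{jV}^\pm-X_{jV}^\pm(c_j^*)}{nh}=O_p\Big(b_n+\frac{n^{1/4}}{nh}\Big).
\end{equation}
The bound is uniform in $t$, so dependence between $\hat c_j$ and the sample plays no role.

\emph{The infeasible sums.} Each $X_{jV}^\pm(c_j^*)$ has variance at most $Knh$. By Assumption~\ref{a:cont},
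\begin{equation}\label{e:step3}
\frac{X_{jV}^+(c_j^*)}{nh}=f_j[T_jV(j)](c_j^*)+O_p\big(h+(nh)^{-1/2}\big),
\end{equation}
and likewise for $X^-_{jV}$ with $V(r_2^*)$.

Sum the leading terms over $j$. For $V=1$, the upper and lower sums are equal and lie in $[\kappa,JK]$. For the other two variables, types with $D(j)=D(k)$ cancel from the difference between the upper and lower sums. By Assumption~\ref{a:resp}, this difference equals $\pi$ for enrollment and $\pi\beta$ for the outcome. The Wald ratio, as a function of the six normalized sums, thus equals $\beta$ at their leading terms. Since $\pi\ge\kappa$, it is Lipschitz in a neighborhood of fixed radius. Truncation does not increase the error because $|\beta|\le1$, and it bounds the error by two outside that neighborhood.

\emph{Part (a).} Combine \eqref{e:step2} and \eqref{e:step3}. We have $n^{1/4}/(nh)\le(nh)^{-1/2}$, and for large $n$ also $\sqrt{\log n/n}\le n^{-1/3}\le h+(nh)^{-1/2}$.

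\emph{Part (b).} For this bandwidth, $h+(nh)^{-1/2}\le C[n^{-1/3}+(n\ell)^{-1/4}]$. This settles $\eps=0$. For $\eps>0$, put $x=1/(n\eps^4)$. Then
\[
\eps e^{C_*nh^2}\le C\eps(e+x)^{1/8}.
\]
If $x\le1$, this is at most $C\eps$. If $x>1$, it is at most $Cn^{-1/4}x^{-1/8}\le C(n\ell)^{-1/4}$.

\emph{Part (c).} The conditions give $\sqrt{nh}\,b_n\to0$ and $n^{1/4}/\sqrt{nh}=(nh^2)^{-1/4}\to0$. So \eqref{e:step2} is $o_p((nh)^{-1/2})$. With probability tending to one, both sets of sums lie in the neighborhood where the Wald ratio is Lipschitz. \qed

\subsection{Proof of Corollary~\ref{c:beliefs}}\label{p:beliefs}

Let $\tilde\PP$ be an applicant's belief. The Cauchy--Schwarz inequality gives
\[
\PP(E)^2/K\le\tilde\PP(E)\le\sqrt{K\PP(E)}
\]
for every event $E$. Hence \eqref{e:single}, and with it Proposition~\ref{pr:cut}, holds with $\sqrt{K\kappa\eps}$ in place of $\eps$. Inequality \eqref{e:cost} holds with $\tilde\PP$ in place of $\PP$.

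Fix $M$ and consider types with $|s_j-c_j^*|\le(M+1)/\sqrt n$ and $g_j>n^{-1/4}$. Part (c) of the proposition bounds $\tilde\PP(\mathrm{In})$ and $\tilde\PP(\mathrm{Out})$ away from zero. Parts (a) and (b) with $y=n^{-1/4}$ show that $\tilde\PP(\mathrm{Pivotal})$ and $\tilde\PP(\mathrm{Surprise})$ tend to zero uniformly. Misreporting in this range of scores therefore requires $g_j=o(1)$. The expected number of exceptional applicants in Appendix~\ref{p:est} is then $o(nh)$. The rest of that proof gives consistency. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{p:lower}

\emph{The market.} Both courses use the same score $s$, uniform on $[0,1]$. The quotas are $N_1=\lceil3n/8\rceil$ and $N_2=\lceil2n\rceil$. Independently of $s$, applicants belong to three groups:
\begin{itemize}
\item group I has share $1/4$ and $(u_1,u_2)=(1,-1)$;
\item group II has share $1/4$ and $(u_1,u_2)=(-1,1)$;
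\item group III has share $1/2$ and $(u_1,u_2)=(1,v)$, with $v$ uniform on $(0,1/2)$ and independent of $s$.
\end{itemize}
Let $D(z)=z$ and $Y(0)=Y(2)=1/2$. The outcome $Y(1)$ is Bernoulli, with mean $1/2$ unless stated otherwise. Everyone ranks truthfully, except that some members of group III will omit course 2.

Course 1 admits the $N_1$ highest scorers from groups I and III. Chebyshev's inequality gives $c_1^*=1/2+O(n^{-1/2})$, $\hat c_1=1/2+O_p(n^{-1/2})$, and $c_2^*=0$ for large $n$. Within $\kappa$ of $c_1^*$ we have $s\ge1/4$. The density of $\{g_1\le y\}$ there is $y$ for $y<1/4$ and at most one otherwise. The true pair is $(1,2)$ exactly in group III, so $\pi=1/2$. Assumptions~\ref{a:reg}--\ref{a:cont} hold for all outcome distributions used below.

With a common score, the unique stable matching lets applicants choose in order of their scores. The truthful ranking is therefore optimal. An applicant with score $1/2+y$, $y\ge0$, misses course 1 only if a Poisson variable with mean $3n/8-3ny/4$ is at least $3n/8$. The bound $\PP(\mathrm{Poisson}(\mu)\ge\mu+x)\le e^{-x^2/(2(\mu+x))}$ shows that omitting course 2 costs her at most
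\begin{equation}\label{e:omit}
v\,e^{-3ny^2/4}.
\end{equation}

For (a) we use the two-point method \citep[Chapter 2]{tsy}. Suppose that two markets have effects $\pm\theta$ and data laws with Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Every estimator then errs by at least $\theta$, with probability at least $1/4$, in one of them. It suffices to construct such a pair for each of the three terms in \eqref{e:rate}.

In each pair, scores and rankings have the same law. Given these, the outcomes of those admitted to course 1 are independent Bernoulli variables with means in $[1/4,3/4]$. The divergence is at most six times the expected sum of squared differences between these means.

\emph{The term $(n\ell)^{-1/4}$.} Let $\eps>0$ and $0<w\le1/4$. Give $Y(1)$ mean $1/2\pm1/4$ among members of group III with $v\le w$, who have population share $w$. Give it mean $1/2\mp w$ in group I. Then $\beta=\pm w/2$. Put
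\[
h_0=\sqrt{\frac{4\max\{\log(w/\eps),0\}}{3n}} .
\]
Members of group III with $v\le w$ and $s\ge1/2+h_0$ omit course 2. By \eqref{e:omit}, Assumption~\ref{a:opt} holds.

Consider scores above $1/2+h_0$. Applicants with $R=(1,2)$ have mean $Y(1)$ equal to $1/2$ in both markets. So do applicants with $R=(1)$, because $w(\pm1/4)+(1/4)(\mp w)=0$. At lower scores, the means given score and ranking differ between the markets by at most $2w$. The number admitted to course 1 with such a score is at most the number of seats left by higher scorers. Its expectation is at most $C(nh_0+\sqrt n)$. The divergence is therefore at most $Cw^2(nh_0+\sqrt n)$.

Take $w=\alpha(n\ell)^{-1/4}$ for a small constant $\alpha$. Then $w/\eps\le(n\eps^4)^{-1/4}$, so $nh_0\le\sqrt{n\ell}$. The divergence is at most $C\alpha^2\le1/2$.

\emph{The term $\eps$.} Use the same outcomes with $w=\eps$, and let all members of group III with $v\le\eps$ omit course 2, whatever their score. Each loses at most $\eps$. The two data laws coincide, and $\beta=\pm\eps/2$.

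\emph{The term $n^{-1/3}$.} Let everyone rank truthfully. In group III, give $Y(1)$ mean $1/2\pm\max\{w-|s-1/2|,0\}$, with $w=\alpha n^{-1/3}$. The divergence is at most $Cnw^3=C\alpha^3$, and $\beta=\pm(w-O(n^{-1/2}))$. A small $\alpha$ completes the proof of (a).

\emph{Part (b).} Use the first pair with $w=1/4$, so that $\beta=\pm1/8$. The conditions imply $h_0+n^{-1/2}=o(h)$. The size of the upper sample is of exact order $nh$. All but $o_p(nh)$ of its members score above $1/2+h_0$ and have mean outcome $1/2$. Thus $\bar Y^+\to1/2$ in probability. Also $\bar Y^-=1/2$ and $\bar D^+-\bar D^-=1$ whenever both samples are nonempty. Hence $\hat\beta_h\to0$ in probability.

Finally, the event $\hat c_1+h>1/2+h_0$ depends only on scores and rankings, and its probability tends to one. On this event, the outcomes outside the window have the same conditional law in both markets. The total variation distance between the laws of the retained data tends to zero, so no estimator based on them is consistent in both. \qed

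\end{document}
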